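\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{mathabx}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\edom}{edom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sol}{Sol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On a Minty theorem for quasimonotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove a quasimonotone version of the Minty--Rockafellar surjectivity theorem. On a reflexive
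space, a quasimonotone operator is both maximal, in the sense of Aussel and Eberhard, and properly
quasimonotone if, and only if, a normalized resolvent is everywhere defined, for one value of the
parameter or for all of them. In finite dimension this happens exactly when the conic hull of the
operator has closed graph and convex values, none of which is a proper subspace. For arbitrary
quasimonotone operators, we confine the polar test of Bueno and Cotrina to an explicit exceptional
set. We also show that the hypotheses cannot be dropped, and we give applications to Minty
Variational Inequality Problems.
\end{abstract}

\section{Introduction}

In 1962, Minty~\cite{Minty} proved that a monotone operator $T$ on a Hilbert space is maximal
exactly when $I+\lambda T$ is onto, and Rockafellar~\cite{Rock} later carried this result to
reflexive spaces. For quasimonotone operators, a notion of maximality, here called
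\emph{AE-maximality}, was proposed by Aussel and Eberhard~\cite{AE}. The main theorem of Bueno and
Cotrina~\cite{BC} states that $T$ is AE-maximal precisely when its conic hull $\widecheck T$ is
maximal for graph inclusion, that is, when $\widecheck T$ equals the quasimonotone polar $T^{\nu}$.
This test compares each pair outside the graph with the whole graph, which is the kind of
verification that Minty's theorem avoids.

More is known for special classes. The journal version of~\cite{BC} characterizes the maximal
quasimonotone operators on the real line. Bianchi, Hadjisavvas and Pini~\cite{BHP} established
another type of maximality for adjusted normal operators of quasiconvex functions. Closest to our
work, De Pascale and Pegon~\cite{DP} recently proved that, in finite dimension, the maximal
\emph{cyclically} quasimonotone operators are the normal cone operators of those real-valued lower
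semicontinuous quasiconvex functions whose local minimizers are strict global minimizers, and that
these operators are maximal quasimonotone. In a different direction, Brito, Lara and
Yuan~\cite{BLY} gave sufficient conditions for the surjectivity of $I+\lambda T$ without
monotonicity. We know of no surjectivity characterization of maximal quasimonotonicity.

Our purpose is to provide one. Since quasimonotonicity depends only on directions, we replace $T$
by a normalization $\widehat T$, formed by the unit vectors of $\widecheck T$. In a Hilbert space,
Theorem~\ref{teo:minty} says that, for a quasimonotone operator $T$ and any fixed $\lambda>0$,
\[
T\text{ is AE-maximal and properly quasimonotone}
\iff \ran(I+\lambda\widehat T)=X.
\]
With the duality map, the result holds in every reflexive space. No continuity, no potential and no
condition on the domain is assumed. Proper quasimonotonicity, due to Daniilidis and
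Hadjisavvas~\cite{DH1,DH2}, is enjoyed by monotone operators, by pseudomonotone operators with
convex domain, by cyclically quasimonotone operators, and by all quasimonotone operators on the
line.

In finite dimension we also obtain a purely local criterion. By Theorem~\ref{teo:finite}, the
conditions above hold if, and only if, $\widecheck T$ has closed graph and convex values, and no
value is a proper linear subspace.

For operators that are not properly quasimonotone, Theorems~\ref{teo:general}
and~\ref{teo:finite} still give necessary and sufficient conditions for AE-maximality. There the
equality $\widecheck T=T^{\nu}$ is not eliminated, but it has to be checked only on an explicit
closed set. Examples show that surjectivity can fail without proper quasimonotonicity, that the
theorem fails in every non-reflexive space, and that the local criterion fails in $L^2$.

We end with the Minty Variational Inequality Problem (MVIP), whose solvability was linked to proper
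quasimonotonicity by John~\cite{John}. It is shown in~\cite{BC} that an AE-maximal operator has at
most one solution on the whole space. For the operators of Theorem~\ref{teo:minty}, we prove that
there is at most one \emph{local} solution, and exactly one solution on each ball. The latter
depends continuously on the center, with an optimal H\"older estimate in Hilbert spaces.

\section{Preliminary notions and notation}

Throughout, $X\neq\{0\}$ is a real Banach space, $X^*$ is its dual, and $\inner{x}{x^*}=x^*(x)$. We
write $B(c,r)$ for the closed ball with center $c$ and radius $r>0$. A \emph{convex body} is a
bounded closed convex set with non-empty interior. Operators $T:X\tos X^*$ are identified with
their graphs. We put $T|_U=T\cap(U\times X^*)$, $\cone(A)=\{ta: t\geq0,\ a\in A\}$,
$\edom(T)=\{x: T(x)\not\subset\{0\}\}$, and
\begin{gather*}
\widecheck T(x)=\cone(T(x))\cup\{0\},\qquad H(y,y^*)=\{x\in X\::\:\inner{x-y}{y^*}>0\},\\
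V_T(x)=\{y\in X\::\: x\in H(y,y^*)\text{ for some }y^*\in T(y)\}.
\end{gather*}
Note that $x\notin V_T(x)$ and $V_{\widecheck T}=V_T$. The operator $T$ is \emph{quasimonotone} if
$y\in V_T(x)$ and $x\in V_T(y)$ never hold together. The \emph{quasimonotone polar} $T^{\nu}$
consists of the pairs $(x,x^*)$ such that $\min\{\inner{y-x}{x^*},\inner{x-y}{y^*}\}\leq0$ for all
$(y,y^*)\in T$. Equivalently, as observed in~\cite{BC},
\begin{equation}\label{eq:polar}
T^{\nu}(x)=\{x^*\in X^*\::\:\inner{y-x}{x^*}\leq 0,\ \forall\,y\in V_T(x)\}.
\end{equation}
Thus $T^\nu$ has norm-closed graph, its values are convex cones, and $T^{\nu}(x)=X^*$ if, and only
if, $V_T(x)=\emptyset$. If $T$ is quasimonotone, then $\widecheck T\subset T^{\nu}$.

A quasimonotone operator $T$ is \emph{AE-maximal} if every quasimonotone $S$ with
$T(x)\subset\cone(S(x))$ on $\edom(T)$ satisfies $\edom(S)=\edom(T)$ and
$\cone(S(x))=\cone(T(x))$ on this set. We use the following result without further mention.

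\begin{theorem}[{\cite[Theorem 4.7]{BC}}]\label{teo:BC}
A quasimonotone operator $T$ is AE-maximal if, and only if, $\widecheck T$ is maximal quasimonotone
for graph inclusion, and this holds if, and only if, $\widecheck T=T^{\nu}$.
\end{theorem}

The solution set of the MVIP on $K\subset X$ is $M(T,K)=\{x\in K: V_T(x)\cap K=\emptyset\}$. We
call $x$ a \emph{global Minty solution} if $V_T(x)=\emptyset$, and a \emph{local Minty solution} if
$x\notin\overline{V_T(x)}$. Closures are always taken in the norm topology. Define
\[
D_T=\{x\::\:x\in\co V_T(x)\},\qquad
L_T=\{x\::\:V_T(x)\neq\emptyset,\ x\notin\overline{V_T(x)}\}.
\]
So $L_T$ is the set of local Minty solutions that are not global. The operator $T$ is
\emph{properly quasimonotone}~\cite{DH1,DH2} if $D_T=\emptyset$. This implies quasimonotonicity,
because $y\in V_T(x)$ and $x\in V_T(y)$ give $(x+y)/2\in D_T$. All these notions commute with
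translations of the variable $x$.

Besides Brouwer's theorem, we need three classical results.
\begin{enumerate}
\item \emph{Browder's theorem}~\cite{Browder}. Let $K$ be a non-empty compact convex subset of a
Hausdorff topological vector space. If $P:K\tos K$ has non-empty convex values and each set
$\{w\in K: p\in P(w)\}$ is open in $K$, then $w\in P(w)$ for some $w$.
\item \emph{The Eilenberg--Montgomery theorem}~\cite{EM}. Let $K\subset\R^n$ be non-empty, compact
and convex. If $P:K\tos K$ has closed graph and non-empty contractible values, then $w\in P(w)$ for
some $w$.
\item \emph{Renorming}~\cite{Asplund,Troyanski}. Every reflexive space has an equivalent norm that
is smooth and locally uniformly convex. The latter means that
$2\|a\|^2+2\|a_n\|^2-\|a+a_n\|^2\to0$ implies $a_n\to a$.
\end{enumerate}
A norm as in item 3 will be called \emph{regular}. Such a norm is strictly convex, and Hilbert
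norms are regular. On a reflexive space with a regular norm, the duality map $J:X\to X^*$, defined
by $\inner{x}{Jx}=\|x\|^2=\|Jx\|^2$, is a bijection.

\section{The normalized resolvent}

\begin{definition}
Let $T:X\tos X^*$ and $K\subset X$. We denote by $\Sol(T,K)$ the set of $x\in K$ such that either
$\widecheck T(x)=X^*$, or there is $x^*\in T(x)\setminus\{0\}$ with
\[
\inner{y-x}{x^*}\geq0,\qquad\forall\,y\in K.
\]
The \emph{normalization} $\widehat T$ of $T$ is given by
\[
\widehat T(x)=
\begin{cases}
\{x^*\in\widecheck T(x)\::\:\|x^*\|=1\},&\text{if }\widecheck T(x)\neq X^*,\\
\{x^*\in X^*\::\:\|x^*\|\leq1\},&\text{if }\widecheck T(x)=X^*.
\end{cases}
\]
\end{definition}

The second alternative in the definition of $\Sol(T,K)$ is the Stampacchia problem for
$T\setminus\{0\}$, familiar from quasiconvex programming~\cite{AH2}.

In the rest of this section, $X$ is reflexive and its norm is regular. A unit functional $x^*$
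attains its minimum over $B(c,\lambda)$ at a point $x$ of this ball exactly when
$\inner{c-x}{x^*}=\lambda$, that is, when $c=x+\lambda J^{-1}x^*$. Therefore
\begin{equation}\label{eq:resolvent}
\Sol(T,B(c,\lambda))=(I+\lambda J^{-1}\widehat T)^{-1}(c).
\end{equation}
We call the operator in~\eqref{eq:resolvent} the \emph{normalized resolvent} of $T$. It is an
operator counterpart of the minimization of a function over a ball, the basic step of the
ball-proximal method~\cite{GLRR}.

\begin{lemma}\label{lem:unique}
Let $B$ be a ball and $w\in\Sol(T,B)$. Then $w\in V_T(p)$ for every $p\in B\setminus\{w\}$. If $T$
is quasimonotone, then $\Sol(T,B)=M(T,B)=\{w\}$.
\end{lemma}
\begin{proof}
If $\widecheck T(w)=X^*$, the first claim follows from the Hahn--Banach theorem. Otherwise it
follows from strict convexity, since a non-zero functional has only one minimizer on $B$. Hence no
$p\in B\setminus\{w\}$ lies in $M(T,B)$. If $T$ is quasimonotone, each such $p$ also satisfies
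$p\notin V_T(w)$. This gives $w\in M(T,B)$ and, by the first claim, $p\notin\Sol(T,B)$.
\end{proof}

When $T$ is quasimonotone and the set~\eqref{eq:resolvent} is non-empty, we denote its only element
by $R_\lambda(c)$.

\begin{lemma}\label{lem:tangent}
Let $T:X\tos X^*$, $x\in X$ and $\lambda>0$. If $\Sol(T,B)\neq\emptyset$ for every ball $B$ of
radius $\lambda$ containing $x$, then $T^{\nu}(x)\subset\widecheck T(x)$.
\end{lemma}
\begin{proof}
It suffices to consider $x^*\in T^{\nu}(x)$ with $\|x^*\|=1$. Put $c=x+\lambda J^{-1}x^*$ and
$B=B(c,\lambda)$, and take $w\in\Sol(T,B)$. The point $x$ is the only minimizer of $x^*$ on $B$. If
$w\neq x$, then $\inner{w-x}{x^*}>0$, while $w\in V_T(x)$ by Lemma~\ref{lem:unique}. This
contradicts~\eqref{eq:polar}. So $w=x$, and~\eqref{eq:resolvent} gives
$x^*\in\widehat T(x)\subset\widecheck T(x)$.
\end{proof}

\begin{proposition}\label{pro:oneradius}
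Let $T$ be quasimonotone and let $\lambda>0$ satisfy $\ran(I+\lambda J^{-1}\widehat T)=X$. Then
\begin{enumerate}
\item $R_\lambda:X\to X$ is continuous;
\item $T$ is properly quasimonotone.
\end{enumerate}
\end{proposition}
\begin{proof}
{\it 1.} Suppose that $x=R_\lambda(c)$ and $x'=R_\lambda(c')$ are different. By quasimonotonicity,
after exchanging their roles if needed, $x\notin V_T(x')$. Then $\widecheck T(x)\neq X^*$, so there
is $x^*\in\widecheck T(x)$ with
\begin{equation}\label{eq:pair}
\|x^*\|=1,\qquad\inner{c-x}{x^*}=\lambda,\qquad\inner{x'-x}{x^*}\leq0.
\end{equation}
It follows that $\inner{c'-x'}{x^*}\geq\lambda-\|c-c'\|$, and we obtain the symmetric inequality
\[
\|(c-x)+(c'-x')\|\geq2\lambda-\|c-c'\|.
\]
Now let $c_n\to c$. To prove $R_\lambda(c_n)\to R_\lambda(c)$, we may assume that
$R_\lambda(c_n)\neq R_\lambda(c)$ for all $n$. The vectors $a=c-R_\lambda(c)$ and
$a_n=c_n-R_\lambda(c_n)$ have norm at most $\lambda$, and $\|a+a_n\|\to2\lambda$. Local uniform
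convexity yields $a_n\to a$, as required.

{\it 2.} Assume that $D_T\neq\emptyset$ and, after a translation, that $0\in D_T$. There are
$(y_i,y_i^*)\in T$, $1\leq i\leq m$, such that
\[
0\in\co\{y_1,\dots,y_m\}\quad\text{and}\quad\varepsilon:=\min_i\inner{-y_i}{y_i^*}>0.
\]
Consider the seminorm $q(v)=\max_i|\inner{v}{y_i^*}|$. If $q(w)<\varepsilon$, then every $y_i$
belongs to $V_T(w)$. The ball $B(0,\lambda)$ is totally bounded for $q$, and its interior is dense
in it. Hence there are $a_1,\dots,a_k$, with $\|a_j\|<\lambda$, such that each $a\in B(0,\lambda)$
satisfies $q(a-a_j)<\varepsilon$ for some $j$. Define
\[
\varphi_j(c)=\max\{0,\varepsilon-q(c-R_\lambda(c)-a_j)\},\qquad
g(c)=\frac{\sum_j\varphi_j(c)a_j}{\sum_j\varphi_j(c)}.
\]
The denominator is positive, $g$ is continuous by item {\it 1}, and
$q(c-R_\lambda(c)-g(c))<\varepsilon$ for every $c$. By Brouwer's theorem, $g$ has a fixed point
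$c\in\co\{a_1,\dots,a_k\}$. Then $\|c\|<\lambda$, and $w=R_\lambda(c)$ satisfies
$q(w)<\varepsilon$.

Thus every $y_i$ lies in $V_T(w)$. Since $\widecheck T(w)\subset T^{\nu}(w)\neq X^*$, there is a
unit $w^*\in\widecheck T(w)$ with $\inner{c-w}{w^*}=\lambda$. By~\eqref{eq:polar},
$\inner{y_i-w}{w^*}\leq0$ for all $i$, and a convex combination gives $\inner{-w}{w^*}\leq0$.
Therefore $\lambda\leq\inner{c}{w^*}\leq\|c\|<\lambda$, a contradiction.
\end{proof}

\begin{example}\label{ex:rotation}
Let $Q$ be the rotation by $\pi/2$ in the Euclidean plane. Set $T(x)=\{Qx\}$ for $x\neq0$, and
$T(0)=\R^2$. Since $Q$ is monotone and $V_T(0)=\emptyset$, the operator $T$ is quasimonotone. The
map $x\mapsto x+\lambda Qx/\|x\|$ sends the circle $\|x\|=r>0$ onto the circle
$\|c\|=\sqrt{r^2+\lambda^2}$. So $R_\lambda$ is everywhere defined, and
\[
\|R_\lambda(c)\|^2=\max\{0,\|c\|^2-\lambda^2\}.
\]
This operator is not cyclically quasimonotone, so it lies outside the class described
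in~\cite{DP}: the cube roots of unity $x_k=e^{2\pi ik/3}$ satisfy $\inner{x_{k+1}-x_k}{Qx_k}>0$ for
all $k$.
\end{example}

\section{On maximal quasimonotone operators}

\subsection{Local Minty solutions}

We first compare the sets $D_T$ and $L_T$. The next lemma is the argument of Aussel and
Hadjisavvas~\cite{AH1}, applied to the polar.

\begin{lemma}\label{lem:AH}
Let $T:X\tos X^*$. Every point of $D_{T^{\nu}}$ is a local Minty solution for $T$. In particular,
$D_T\subset L_T$ when $T$ is quasimonotone.
\end{lemma}
\begin{proof}
Let $x\in D_{T^\nu}$. There are finitely many $(y_i,y_i^*)\in T^{\nu}$ such that $x$ belongs to
$\co\{y_i\}$ and to the open set $U=\bigcap_iH(y_i,y_i^*)$. If $(w,w^*)\in T$ and $w\in U$, then
$\inner{y_i-w}{w^*}\leq0$ for all $i$, whence $\inner{x-w}{w^*}\leq0$. So
$V_T(x)\cap U=\emptyset$. For the last claim, note that $T\subset T^\nu$ and that
$V_T(x)\neq\emptyset$ on $D_T$.
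\end{proof}

The use of Browder's theorem below is modeled on the existence proofs for maximal elements of
non-transitive preferences; see~\cite{YP}.

\begin{lemma}\label{lem:separation}
Let $X$ be reflexive, let $T$ be AE-maximal, and let $K$ be a convex body.
\begin{enumerate}
\item If $K\cap D_T=\emptyset$, there are $w\in K$ and $w^*\in\widecheck T(w)$, $\|w^*\|=1$, such
that
\begin{equation}\label{eq:separation}
\inner{y}{w^*}\leq\inner{p}{w^*},\qquad\forall\,y\in V_T(w),\ \forall\,p\in K.
\end{equation}
\item If $K\cap L_T=\emptyset$, then $\Sol(T,K)\neq\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\it 1.} The set $K$ is weakly compact, and $P(w)=K\cap\co V_T(w)$ is convex for each $w\in K$.
Given $p\in K$, the set $\{w\in X: p\in\co V_T(w)\}$ is a union of finite intersections of sets
$H(y,y^*)$, hence weakly open. As $P$ has no fixed point, Browder's theorem provides $w\in K$ with
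$P(w)=\emptyset$. Since $K$ has non-empty interior, the separation theorem gives a unit $w^*$
satisfying~\eqref{eq:separation}; when $V_T(w)=\emptyset$, any unit $w^*$ does. Taking $p=w$ and
using~\eqref{eq:polar}, we get $w^*\in T^{\nu}(w)=\widecheck T(w)$.

{\it 2.} By Lemma~\ref{lem:AH}, item {\it 1} applies. If $V_T(w)=\emptyset$, then
$\widecheck T(w)=T^\nu(w)=X^*$. Otherwise $w\in\overline{V_T(w)}$, because $w\notin L_T$,
and~\eqref{eq:separation} gives $\inner{p-w}{w^*}\geq0$ for all $p\in K$. In both cases,
$w\in\Sol(T,K)$.
\end{proof}

The converse of Lemma~\ref{lem:AH} is false in general. For the pre-maximal operator
$T=\mathbb{Z}\times\{1\}$ considered in~\cite{BC}, we have $D_T=\emptyset$ and $L_T=\R$. The central
step of this work is that maximality does force a converse.

\begin{proposition}\label{pro:converse}
Let $X$ be reflexive and let $T$ be AE-maximal.
\begin{enumerate}
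\item If $D_T=\emptyset$, then $L_T=\emptyset$.
\item If $X$ is a Hilbert space, then $\overline{L_T}=\overline{D_T}$.
\end{enumerate}
\end{proposition}
\begin{proof}
{\it 1.} Suppose that $x\in L_T$, so that $d=\dist(x,V_T(x))$ is positive and finite. Choose
$(y,y^*)\in T$ with $x\in H(y,y^*)$ and $\|x-y\|<3d/2$, and put
\[
z=\tfrac13x+\tfrac23y.
\]
Then $\|z-x\|<d$ and $z\in H(y,y^*)$. Fix $\rho>0$ such that $\|z-x\|+\rho<d$ and
$K=B(z,\rho)\subset H(y,y^*)$. Let $w$ and $w^*$ be given by Lemma~\ref{lem:separation},
item~{\it 1}.

Since $w\in H(y,y^*)$, we have $y\in V_T(w)$, and~\eqref{eq:separation} yields
$\inner{z-y}{w^*}\geq\rho$. Since $\|w-x\|<d$, we have $w\notin V_T(x)$, so
$\inner{x-w}{w^*}\leq0$. As $x-z=2(z-y)$, we reach the contradiction
\[
2\rho\leq\inner{x-z}{w^*}\leq\inner{w-z}{w^*}\leq\rho.
\]

{\it 2.} Identify $X^*$ with $X$. By Lemma~\ref{lem:AH}, it suffices to prove
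$L_T\subset\overline{D_T}$. If this fails, we may assume that $0\in L_T\setminus\overline{D_T}$.
Take a ball $B=B(0,\rho)$ disjoint from $D_T$ and from $V_T(0)$. We claim that some $w\in B$
satisfies
\begin{equation}\label{eq:hilbert}
\inner{p}{w}\geq\rho^2,\qquad\forall\,p\in V_T(w).
\end{equation}
Otherwise the sets $W_p=\{w\in X: p\in V_T(w),\ \inner{p}{w}<\rho^2\}$, $p\in X$, which are weakly
open, cover $B$. Extract a finite subcover $W_{p_1},\dots,W_{p_m}$, and let $B_0$ be the
intersection of $B$ with the linear span of the $p_i$. With a continuous partition of unity
$(\varphi_i)$ on $B_0$ subordinate to this cover, define $g(w)=\sum_i\varphi_i(w)p_i$. Then
\[
g(w)\in\co V_T(w)\quad\text{and}\quad\inner{g(w)}{w}<\rho^2,\qquad\forall\,w\in B_0.
\]
By Brouwer's theorem, there is $w\in B_0$ with $w=\rho\,g(w)/\max\{\rho,\|g(w)\|\}$. If
$\|g(w)\|\leq\rho$, then $w=g(w)\in D_T$. If $\|g(w)\|>\rho$, then
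$\inner{g(w)}{w}=\rho\|g(w)\|>\rho^2$. Both are impossible, and the claim is proved.

The point $w$ in~\eqref{eq:hilbert} is non-zero, because $V_T(0)\neq\emptyset$. For $p\in V_T(w)$
we have $\inner{p-w}{-w}\leq\|w\|^2-\rho^2\leq0$. Hence $-w\in T^{\nu}(w)=\widecheck T(w)$. Since
$\inner{0-w}{-w}>0$, we obtain $w\in V_T(0)\cap B$, contrary to the choice of $B$.
\end{proof}

\subsection{Surjectivity and maximality}

We can now prove the main result. Item {\it 2} is an operator analogue of the condition on local
minimizers in~\cite{DP}, and item {\it 3} corresponds to a local form of maximal monotonicity
studied in~\cite{FP}. Items {\it 1} to {\it 4} do not depend on the choice of an equivalent norm,
so they are equivalent in every reflexive space.

\begin{theorem}\label{teo:minty}
Let $X$ be a reflexive space with a regular norm, and let $T:X\tos X^*$ be quasimonotone. The
following statements are equivalent:
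\begin{enumerate}
\item $T$ is AE-maximal and properly quasimonotone;
\item $T$ is AE-maximal and each of its local Minty solutions is global;
\item $(T|_U)^{\nu}(x)=\widecheck T(x)$, for every open set $U$ and every $x\in U$;
\item $\Sol(T,K)\neq\emptyset$, for every convex body $K$;
\item $\ran(I+\lambda J^{-1}\widehat T)=X$, for every $\lambda>0$;
\item $\ran(I+\lambda J^{-1}\widehat T)=X$, for some $\lambda>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{pro:converse} shows that {\it 1} implies {\it 2}, and Lemma~\ref{lem:separation}
shows that {\it 2} implies {\it 4}. By~\eqref{eq:resolvent}, {\it 4} implies {\it 5}, which
contains {\it 6}. Assume {\it 6}. Lemma~\ref{lem:tangent} gives $T^{\nu}\subset\widecheck T$, so
$T$ is AE-maximal, and $T$ is properly quasimonotone by Proposition~\ref{pro:oneradius}. This is
{\it 1}.

It remains to include {\it 3}. Assume {\it 4}, let $U$ be open and let $x\in U$. Choose $\lambda$
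with $B(x,2\lambda)\subset U$. Every ball $B$ of radius $\lambda$ containing $x$ satisfies
$\Sol(T|_U,B)=\Sol(T,B)\neq\emptyset$. Lemma~\ref{lem:tangent}, applied to $T|_U$, gives
\[
(T|_U)^{\nu}(x)\subset\widecheck T(x)\subset T^{\nu}(x)\subset(T|_U)^{\nu}(x),
\]
which is {\it 3}. Finally, assume {\it 3}. The choice $U=X$ shows that $T$ is AE-maximal. If $U$ is
an open neighborhood of $x$ disjoint from $V_T(x)$, then
$T^{\nu}(x)=\widecheck T(x)=(T|_U)^{\nu}(x)=X^*$. Hence $V_T(x)=\emptyset$, and {\it 2} holds.
\end{proof}

For an arbitrary quasimonotone operator, the same tools localize the test of
Theorem~\ref{teo:BC}.

\begin{theorem}\label{teo:general}
Let $X$ be reflexive, let $T:X\tos X^*$ be quasimonotone, and put $Z=\overline{L_T}$. Then $T$ is
AE-maximal if, and only if, both of the following hold:
\begin{enumerate}
\item $\Sol(T,K)\neq\emptyset$, for every convex body $K$ disjoint from $Z$;
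\item $T^{\nu}(x)=\widecheck T(x)$, for every $x\in Z$.
\end{enumerate}
If $X$ is a Hilbert space, the same is true with $Z=\overline{D_T}$.
\end{theorem}
\begin{proof}
If $T$ is AE-maximal, then {\it 2} is clear and {\it 1} follows from Lemma~\ref{lem:separation}. In
a Hilbert space, the two choices of $Z$ then coincide, by Proposition~\ref{pro:converse}.

Conversely, assume {\it 1} and {\it 2} for either choice of $Z$, and fix a regular norm. If
$x\notin Z$, all sufficiently small balls containing $x$ are disjoint from $Z$. By
Lemma~\ref{lem:tangent}, $T^{\nu}(x)=\widecheck T(x)$. Together with {\it 2}, this gives
$T^\nu=\widecheck T$.
\end{proof}

\subsection{The finite-dimensional case}

Let $X=X^*=\R^n$, with the Euclidean norm. For $T:\R^n\tos\R^n$, define
\[
\Sigma_T=\{x\::\:\widecheck T(x)\text{ is a linear subspace different from }\R^n\}.
\]
The subspace $\{0\}$ is allowed. Whether $x\in\Sigma_T$ depends only on the value $T(x)$.

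\begin{lemma}\label{lem:EM}
Suppose that $\widecheck T$ has closed graph and convex values. Then $\Sol(T,B)\neq\emptyset$ for
every ball $B$ disjoint from $\Sigma_T$.
\end{lemma}
\begin{proof}
Write $B=B(c,\lambda)$. If $\widecheck T(x)=\R^n$ for some $x\in B$, we are done. So assume that
$\widecheck T(x)$ is not a subspace for any $x\in B$. On $B$, the operator $\widehat T$ is then the
intersection of $\widecheck T$ with the unit sphere, and it has closed graph.

Fix $x\in B$. The convex cone $\widecheck T(x)$ is not a subspace, so it contains a unit vector $a$
with $-a\notin\widecheck T(x)$. For $v\in\widehat T(x)$ and $t\in[0,1]$, the vector $(1-t)v+ta$
belongs to $\widecheck T(x)$, and it is non-zero because $v\neq-a$. Therefore
\[
(t,v)\longmapsto\frac{(1-t)v+ta}{\|(1-t)v+ta\|}
\]
contracts $\widehat T(x)$ to the point $a$. The Eilenberg--Montgomery theorem, applied to
$x\mapsto c-\lambda\widehat T(x)\subset B$, provides $x\in B$ with $c\in x+\lambda\widehat T(x)$.
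We conclude by~\eqref{eq:resolvent}.
\end{proof}

\begin{theorem}\label{teo:finite}
Let $T:\R^n\tos\R^n$ be quasimonotone.
\begin{enumerate}
\item $T$ is AE-maximal if, and only if, $\widecheck T$ has closed graph and convex values, and
$T^{\nu}(x)=\widecheck T(x)$ for all $x\in\overline{\Sigma_T}$. In this case,
\begin{equation}\label{eq:chain}
\Sigma_T\subset D_T\subset L_T\subset\overline{\Sigma_T}.
\end{equation}
\item $T$ is AE-maximal and properly quasimonotone if, and only if, $\widecheck T$ has closed graph
and convex values, and $\Sigma_T=\emptyset$.
\end{enumerate}
\end{theorem}
\begin{proof}
The conditions in {\it 1} are necessary, because $T^{\nu}$ has closed graph and convex values. They
are sufficient, because Lemmas~\ref{lem:EM} and~\ref{lem:tangent}, applied to small balls, give
$T^{\nu}(x)\subset\widecheck T(x)$ for $x\notin\overline{\Sigma_T}$.

Let $T$ be AE-maximal and let $x\in\Sigma_T$. Then $T^{\nu}(x)\neq\R^n$, so $V_T(x)\neq\emptyset$.
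If $x\notin\co V_T(x)$, proper separation in $\R^n$ gives $x^*$ such that $\inner{y-x}{x^*}\leq0$
for all $y\in V_T(x)$, with strict inequality for at least one $y$. Then $x^*\in T^{\nu}(x)$ and
$-x^*\notin T^{\nu}(x)$, which is impossible for a subspace. Thus $\Sigma_T\subset D_T$. The second
inclusion in~\eqref{eq:chain} is Lemma~\ref{lem:AH}.

For the third one, let $x\notin\overline{\Sigma_T}$. By Lemma~\ref{lem:EM}, $R_\lambda(x)$ exists
for all small $\lambda$. Suppose that $R_\lambda(x)=x$ for one of them. No non-zero functional is
minimized over a ball at its center, so $\widecheck T(x)=\R^n$ and $V_T(x)=\emptyset$. In the
remaining case, Lemma~\ref{lem:unique} gives $R_\lambda(x)\in V_T(x)$ for all small $\lambda$, so
$x\in\overline{V_T(x)}$. Either way, $x\notin L_T$.

Item {\it 2} follows from item {\it 1} and~\eqref{eq:chain}.
\end{proof}

For $n=1$, the values of $\widecheck T$ are always convex and quasimonotonicity is always proper.
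So a quasimonotone operator on $\R$ is AE-maximal exactly when $\widecheck T$ has closed graph and
$\edom(T)=\R$. For $n\geq2$, the condition $\Sigma_T=\emptyset$ cannot be relaxed to
$\edom(T)=\R^n$. Indeed, if $T$ is the subdifferential of $x\mapsto|x_n|$, then $\widecheck T$ has
closed graph and non-trivial convex values, but $\widecheck T(0)$ is a line and $T^{\nu}(0)=\R^n$.

\subsection{Sharpness of the hypotheses}

\begin{proposition}
A Banach space $X$ is reflexive if, and only if, $\Sol(T,B(0,1))\neq\emptyset$ for every AE-maximal
and properly quasimonotone operator $T:X\tos X^*$.
\end{proposition}
\begin{proof}
One implication is contained in Theorem~\ref{teo:minty}. If $X$ is not reflexive, James'
theorem~\cite{James} provides $a^*\in X^*$ that does not attain its norm. Let $T(x)=\{a^*\}$ for all
$x$. Then $V_T(x)=\{y:\inner{y-x}{a^*}<0\}$, so $D_T=\emptyset$ and
$T^{\nu}(x)=\cone(\{a^*\})=\widecheck T(x)$. However, $a^*$ has no minimizer on $B(0,1)$.
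\end{proof}

\begin{example}[AE-maximality alone does not give surjectivity]
We start from the three-point operator of Daniilidis and Hadjisavvas~\cite{DH1,DH2}. Let
$y_1,y_2,y_3$ be the vertices of a triangle in $\R^2$, with barycentric coordinates
$\beta_1,\beta_2,\beta_3$, and let $T$ consist of the pairs $(y_i,\nabla\beta_{i+1})$, with indices
modulo $3$. Then $y_i\in V_T(x)$ exactly when $\beta_{i+1}(x)>0$. So $T$ is quasimonotone, and
$T^{\nu}(x)=\{0\}$ in the interior of the triangle. Every maximal quasimonotone extension $S$ of
$T$ is contained in $T^\nu$. Hence $\Sol(S,B)=\emptyset$ for the balls $B$ in that interior and, by
Theorem~\ref{teo:minty}, $I+\lambda\widehat S$ is not onto for any $\lambda>0$.
\end{example}

\begin{example}[The criterion $\Sigma_T=\emptyset$ is finite-dimensional]
In $X=L^2[0,1]$, let $s(x)$ be the least $t\in[0,1]$ such that $x=0$ a.e.\ on $[t,1]$, and put
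\[
T(x)=\{x^*\in X\::\:x^*=0\text{ a.e.\ on }[0,s(x)]\}.
\]
If $s(y)\leq s(x)$, then $\inner{y-x}{x^*}=0$ for all $x^*\in T(x)$, so $T$ is quasimonotone. If
$\|c\|\leq1$, then $0\in\Sol(T,B(c,1))$, because $T(0)=X$. If $\|c\|>1$, choose $t$ with
$\|c\,\mathbf{1}_{[t,1]}\|=1$. Then $x=c\,\mathbf{1}_{[0,t]}$ satisfies $c-x\in\widehat T(x)$. By
Theorem~\ref{teo:minty}, $T$ is AE-maximal and properly quasimonotone. Nevertheless, $T(x)$ is a
proper subspace for every $x\neq0$.
\end{example}

\begin{example}[Maximality among properly quasimonotone operators is not enough]
Let $y_1,\dots,y_4$ be the vertices of a tetrahedron in $\R^3$, with barycenter $b$ and barycentric
coordinates $\beta_i$. Set
\[
h_1=\beta_2-2\beta_3,\quad h_2=2\beta_3-\beta_4,\quad h_3=\beta_4-2\beta_1,\quad
h_4=2\beta_1-\beta_2,
\]
and let $T$ consist of the pairs $(y_i,\nabla h_i)$. Since $h_i(y_i)=0$, we have $y_i\in V_T(z)$
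exactly when $h_i(z)>0$. If $z\in D_T$, then all the $\beta_j(z)$ are non-negative and, with
indices modulo $4$,
\[
\beta_i(z)>0\ \Longrightarrow\ h_i(z)>0\ \Longrightarrow\ \beta_{i+1}(z)>0.
\]
So all the $h_i(z)$ are positive, although their sum is zero. Hence $T$ is properly quasimonotone.

Let $S\supset T$ be properly quasimonotone and let $b^*\in S(b)$. Take $p$ in the open segment
$(y_1,y_2)$ and put $z=(1-t)p+tb$. For small $t>0$ we have $h_1(z)>0$ and $h_2(z)=t/4>0$. As
$z\in\co\{y_1,y_2,b\}$, it follows that $b\notin V_S(z)$, so $\inner{p-b}{b^*}\leq0$. The same
holds for $p\in(y_3,y_4)$. Passing to the endpoints, $\inner{y_i-b}{b^*}\leq0$ for all $i$, which
forces $b^*=0$. Thus $b\in\Sigma_S$, and $S$ is not AE-maximal by Theorem~\ref{teo:finite}.

By Zorn's lemma, $S$ can be chosen maximal among properly quasimonotone operators. This contrasts
with the cyclically quasimonotone case~\cite{DP}.
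\end{example}

\section{On Minty Variational Inequality Problems over balls}

\begin{corollary}\label{cor:mvip}
Let $X$ be a reflexive space with a regular norm, let $T$ be AE-maximal and properly quasimonotone,
and let $\lambda>0$.
\begin{enumerate}
\item $T$ has at most one local Minty solution, and $\edom(T)$ is dense in $X$.
\item $M(T,B(c,\lambda))=\{R_\lambda(c)\}$ for every $c\in X$, and $R_\lambda$ is continuous.
\item If $X$ is a Hilbert space, then $(x,x^*)\mapsto x+\lambda x^*$ is a homeomorphism from the
graph of $\widehat T$ onto $X$, and
\begin{equation}\label{eq:holder}
\|R_\lambda(c)-R_\lambda(c')\|^2\leq\|c-c'\|^2+2\lambda\|c-c'\|,\qquad\forall\,c,c'\in X.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{teo:minty}, a local Minty solution $x$ is global, so $\widecheck T(x)=X^*$.
Quasimonotonicity allows this at one point at most. Also, each ball $B$ contains a point of
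$\Sol(T,B)\subset\edom(T)$. This proves {\it 1}. Item {\it 2} follows from
Theorem~\ref{teo:minty}, Lemma~\ref{lem:unique} and Proposition~\ref{pro:oneradius}.

The map in {\it 3} has the continuous inverse $c\mapsto(R_\lambda(c),(c-R_\lambda(c))/\lambda)$. To
prove~\eqref{eq:holder}, we may assume that $x=R_\lambda(c)$ and $x'=R_\lambda(c')$ are different
and satisfy~\eqref{eq:pair}. Then $c-x=\lambda x^*$, and
\[
\lambda^2+\|x-x'\|^2\leq\|c-x'\|^2\leq(\lambda+\|c-c'\|)^2.\qedhere
\]
\end{proof}

Inequality~\eqref{eq:holder} replaces the non-expansiveness of monotone resolvents. It is optimal:
in Example~\ref{ex:rotation}, equality holds whenever $\|c'\|=\lambda$ and $c=tc'$ with $t\geq1$.

Our last result shows how to construct all the operators of Theorem~\ref{teo:minty}. As
in~\cite{BC}, a quasimonotone operator is called \emph{pre-maximal} if its polar is quasimonotone.

\begin{proposition}
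Let $X$ be a Banach space and let $T$ be a quasimonotone operator with at most one local Minty
solution. Then $T$ is pre-maximal, and $T^{\nu}$ is maximal quasimonotone and properly
quasimonotone. If $X$ is reflexive, every maximal quasimonotone and properly quasimonotone operator
is of this form.
\end{proposition}
\begin{proof}
Suppose that $x\in D_{T^{\nu}}$, and take finitely many $(y_i,y_i^*)\in T^{\nu}$ with
$x\in\co\{y_i\}\cap\bigcap_iH(y_i,y_i^*)$. Then $y_1\neq x$, and $x+t(y_1-x)\in D_{T^{\nu}}$ for
all small $t>0$. By Lemma~\ref{lem:AH}, $T$ has infinitely many local Minty solutions, a
contradiction. So $T^{\nu}$ is properly quasimonotone. It is maximal, since it contains $T$ and
every quasimonotone extension of $T$. For the last claim, a maximal quasimonotone operator is its
own polar, and Corollary~\ref{cor:mvip} applies after renorming.
\end{proof}

For instance, let $F:X\to X^*$ be quasimonotone and weak$^*$ continuous along lines, with at most
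one zero. A local Minty solution $x$ satisfies $\inner{v}{F(x+tv)}\geq0$ for each $v$ and all small
$t>0$, so $F(x)=0$. Thus $F^\nu$ is the only maximal quasimonotone extension of $F$ and, when $X$
is reflexive with a regular norm, it has all the properties listed in Theorem~\ref{teo:minty}.

\end{document}
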